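# When Shaped Bit-Metric Decoding Is Lossless: A Criterion for Exponential-Family Channels and a Converse for Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** The achievable rate of shaped bit-metric decoding (BMD) is maximized over all label lengths, all labelings (many-to-one allowed), and all joint distributions of the bit-levels. For memoryless channels of finite-dimensional exponential form, under stated regularity conditions, a necessary and sufficient condition is given for this supremum to equal capacity. For some capacity-achieving input, the posterior of the natural parameter must be an infinitely divisible law convolved with two-point laws. For finite input alphabets with positive transition densities, this becomes the factorization of a polynomial into binomials. With scalar fading known only at the receiver, the supremum equals the ergodic capacity if and only if the fading magnitude is constant. Otherwise the gap is bounded away from zero, uniformly above any fixed positive signal-to-noise ratio (SNR). A multi-antenna version covers iid Rayleigh fading. On the real additive white Gaussian noise (AWGN) channel at a fixed SNR, the smallest gap with $m$ bit-levels lies between $e^{-Cm}$ and $e^{-cm/\ln m}$ for large $m$. The converses concern the shaped BMD rate, not the mismatch capacity.

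## I. Introduction

In bit-interleaved coded modulation (BICM) [1], [2], one binary code protects all the bits that label the channel input. The decoder receives one soft value per bit, which is called *bit-metric decoding* (BMD). Let $\boldsymbol B=(B_1,\dots,B_m)$ be the label, $X=x(\boldsymbol B)$ the input, and $Y$ the output. Böcherer [3] proved that

$$
\mathsf R_{\rm BMD}=\Big[\mathbb H(\boldsymbol B)-\sum_{i=1}^m\mathbb H(B_i|Y)\Big]^+ \tag{1}
$$

is achievable for every joint distribution of the bit-levels. This extends the results of [4], [5] for independent levels, and it underlies probabilistic amplitude shaping [6], [7]. For 32-ary amplitude shift keying (ASK) with Gray labels at 3.8 bits/channel use, he found numerically that dependence reduces the gap to ASK capacity from 0.46 dB to 0.008 dB.

We ask when dependence can remove the gap altogether. Write

$$
\mathsf R_{\rm BMD}=[\mathbb I(X;Y)-\mathsf L]^+,\qquad 
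\mathsf L:=\sum_{i=1}^m\mathbb H(B_i|Y)-\mathbb H(\boldsymbol B|Y)\ge 0. \tag{2}
$$

We call $\mathsf L$ the *loss*. A *labeling* consists of an integer $m$, a distribution on $\{0,1\}^m$, and a map $x(\cdot)$ into the input alphabet. The map may be many-to-one, as in [8]. Let $\mathsf C_{\rm BMD}$ be the supremum of (1) over all labelings that meet the input constraint, and let $\mathsf C$ be the channel capacity.

Earlier work treats related questions. Agrell and Alvarado [9] characterize the uniformly used constellations that are first-order optimal at low SNR. Merhav and Böcherer [10] show that decoding over the whole code, rather than over its shaped subset, costs nothing when symbol metrics are allowed. Studer [11] reduces the BICM loss by using the dependence between bits at the receiver. We know of no published criterion that decides whether $\mathsf C_{\rm BMD}=\mathsf C$. The difficulty is that $m$ is unbounded.

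Our main contribution is such a criterion for exponential-family channels that satisfy the conditions of Sec. II. It has the following consequences.

- On almost every discrete memoryless channel (DMC), $\mathsf C_{\rm BMD}=\mathsf C$ if and only if capacity can be achieved with two input letters.
- On Rayleigh fading channels with channel knowledge only at the receiver, the setting for which BICM was introduced, $\mathsf C_{\rm BMD}<\mathsf C$ at every SNR. For a single antenna, the gap does not vanish at high SNR.
- On the AWGN channel, uniform 4-ASK has a labeling with zero loss if and only if the SNR is at least $\frac54\ln3$. Uniform 8-ary phase shift keying (PSK) has none at any SNR.

The AWGN channel with an average power constraint satisfies the criterion. There we determine, up to a factor $\ln\ln(1/\epsilon)$, how many levels are needed to come within $\epsilon$ of capacity.

Three borrowed ideas enter the proofs. Choosing a prior that makes the posterior factorize is the complementary prior of Hinton, Osindero, and Teh [12]. Forming the input as a sum of bits is familiar from superposition modulation [13]. Applying the limit theory of independent sums to log-likelihood ratios goes back to Le Cam [14].

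Sec. II states the criterion and treats finite alphabets. Sec. III explains which receivers the converses apply to. Sec. IV treats Gaussian channels, and Sec. V concludes. The longer proofs are in the appendices. Information is measured in nats unless stated otherwise.

## II. Main Result

The input alphabet $\mathcal X$ is a closed subset of a Euclidean space, possibly finite. An input is *admissible* if $\mathbb E f(X)\le\Gamma$, where the cost $f\ge0$ is continuous. We consider transition densities, with respect to a $\sigma$-finite measure $\nu$, of the form

$$
W(y|x)=e^{\langle\eta(y),t(x)\rangle-A(t(x))},\qquad A(t):=\ln\int e^{\langle\eta,t\rangle}d\nu . \tag{3}
$$

We call $t(x)\in\mathbb R^d$ the *natural parameter*. We use three conditions.

- **(C1)** The map $t$ is continuous. For each $y$, the function $W(y|\cdot)$ is bounded and continuous. No affine hyperplane contains $\eta(y)$ for $\nu$-almost all $y$.
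- **(C2)** The map $t$ is a homeomorphism onto a closed subset of the interior of $\{A<\infty\}$.
- **(C3)** We have $0<\mathsf C<\infty$. Every sequence of admissible inputs with $\mathbb I(X;Y)\to\mathsf C$ has a subsequence that converges weakly to a capacity-achieving input.

The last part of (C1) is a normalization: it can be arranged by projecting $t$ onto the directions in which $\eta$ varies. All three conditions hold for DMCs with positive entries, distinct rows, and positive capacity. They also hold for the AWGN channel with an average power constraint, where $t(x)=x$; see Appendix C.

An input distribution $P_X$ is *lossless* if there are labelings whose inputs converge weakly to $P_X$ and whose losses tend to zero.

A *Bernoulli sum* is a constant plus finitely many independent two-point random vectors. A *Bernoulli limit* is the law of

$$
U+\sum_{i\ge1}a_i\big(\xi_i-p_i1\{|a_i|\le1\}\big),\qquad \sum_ip_i\min\{1,|a_i|^2\}<\infty . \tag{4}
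$$

Here $U$ is infinitely divisible, $a_i\in\mathbb R^d$ may be zero, $\xi_i$ is Bernoulli with parameter $p_i\le1/2$, and all these variables are independent. Lemma 2 in Appendix A shows that the laws (4) are exactly the weak limits of Bernoulli sums.

**Theorem 1.** *Assume (C1).*

1. *If $P_X$ is lossless, then for almost every $y$ the law of $t(X)$ given $Y=y$ is a Bernoulli limit.*
2. *Assume also (C2). If the law of $t(X)$ given $Y=y$ is a Bernoulli limit for one $y$, then $P_X$ is lossless. If in addition $P_X$ is admissible, then $\mathsf C_{\rm BMD}\ge\mathbb I(X;Y)$.*
3. *Assume (C1)–(C3). Then $\mathsf C_{\rm BMD}=\mathsf C$ if and only if, for some capacity-achieving input and some $y$, the law of $t(X)$ given $Y=y$ is a Bernoulli limit. The "only if" part does not need (C2).*

*Proof:* See Appendix B. ∎

### A. Finite Input Alphabets

Suppose $|\mathcal X|=M$, the densities $W(\cdot|x)$ are everywhere positive, and no two inputs have the same output law. The output alphabet is arbitrary. Taking the log-likelihood ratios as $\eta$ and then projecting gives the form (3), with (C1) and an injective $t$. We use formal monomials $z^a$, $a\in\mathbb R^d$, with $z^az^{a'}=z^{a+a'}$.

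**Theorem 2.** *For such a channel, the following are equivalent.*

1. *$P_X$ is lossless.*
2. *Some labeling with at most $M-1$ levels has input distribution $P_X$ and $\mathsf L=0$.*
3. *For some $y$, there are $c,c_i>0$, $a_i\neq0$, and $t_0$ such that*

$$
\sum_xP_X(x)W(y|x)\,z^{t(x)}=c\,z^{t_0}\prod_{i=1}^m(1+c_iz^{a_i}). \tag{5}
$$

*Moreover, for Lebesgue-almost every DMC of a given size, without a cost constraint, $\mathsf C_{\rm BMD}=\mathsf C$ if and only if some capacity-achieving input uses at most two letters.*

*Proof:* See Appendix B. ∎

### B. 8-PSK Always Has a Loss

Consider uniform $M$-PSK, $M\ge2$, on the complex AWGN channel, so that $t(x)=x\in\mathbb R^2$. Any two factors in (5) produce a parallelogram of signal points. A parallelogram inscribed in a circle is a rectangle, so the $a_i$ are pairwise orthogonal and $m\le2$. This forces $M\in\{2,4\}$, and in both cases (5) holds at $y=0$. For every other $M$ and each SNR, the loss is bounded away from zero over all labelings of the uniform input.

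### C. The Loss of ASK Can Vanish Above a Threshold

Let $X\in\Delta\cdot\{\pm1,\pm3,\dots,\pm(M-1)\}$, and let the Gaussian noise have variance one. Each $a_i$ in (5) is a difference of signal points, so (5) is a factorization of an ordinary polynomial.

For uniform 4-ASK and $y=0$, this polynomial is

$$
1+rz+rz^2+z^3=(1+z)\big(1+(r-1)z+z^2\big),\qquad r=e^{4\Delta^2}>1 .
$$

It is not a binomial, and a factorization $(1+c_1z)(1+c_2z^2)$ would require $r=1$. Three linear factors exist exactly when $r\ge3$. Uniform 4-ASK is therefore lossless if and only if

$$
\mathsf{SNR}=5\Delta^2\ge\tfrac54\ln3\approx1.38\text{ dB}.
$$

Next let $P_X$ be positive and log-concave on $M$-ASK. The coefficients $w_k$ of the polynomial satisfy $w_k^2\ge e^{4\Delta^2}w_{k-1}w_{k+1}$. By Hutchinson's theorem [15], a polynomial with positive coefficients and $w_k^2\ge4w_{k-1}w_{k+1}$ has only real zeros. Hence $P_X$ is lossless whenever $4\Delta^2\ge\ln4$.

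A Maxwell–Boltzmann input on 32-ASK has $\mathsf{SNR}\le341\Delta^2$, so the condition holds for $\mathsf{SNR}\ge119$. A rate of 3.8 bits/channel use needs $\mathsf{SNR}>193$. At the operating point of [3], every such input thus has a 31-level labeling with $\mathsf R_{\rm BMD}=\mathbb I(X;Y)$ exactly.

## III. $\mathsf R_{\rm BMD}$, Codebook Mismatch, and the LM Rate

In [3], the transmitter uses only the typical words of a large code, while the decoder does not check joint typicality of the levels. This is called *codebook mismatch*. The following counting argument shows that (1) is an upper limit for every code behind a bit-interleaved interface.

Fix a labeling and finite-valued soft outputs $D_i=q_i(Y)$. Let $\mathcal C\subseteq\{0,1\}^{m\times n}$ be any code. Row $i$ of a code word is added to a uniform scrambling sequence $u_i$ and permuted by a uniform permutation $\pi_i$. All $u_i$ and $\pi_i$ are independent.

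The transmitter knows them. It assigns to $e^{nR}$ messages distinct code words whose resulting label sequences are typical for $P_{\boldsymbol B}$, with a tolerance that tends to zero. An error is counted if this is impossible. The decoder sees the $u_i$ and the deinterleaved soft outputs, but not the permutations. It must output the transmitted code word.

**Lemma 1.** *If $R>\mathsf R_{\rm BMD}$, the probability of correct decoding tends to zero.*

*Proof:* For $c\in\mathcal C$, let $E_c$ be the event that the label sequence of $c$ is typical and that, when it is sent, every pair of sequences $(B_i^n,D_i^n)$ is jointly typical.

The label sequence of $c$ is uniform and independent of the permutations. It is therefore typical with probability at most $2^{-mn}e^{n\mathbb H(\boldsymbol B)+o(n)}$. Given the labels and outputs, the deinterleaved pairs are independent across levels and uniform on their type classes. Each value of the decoder's observation thus occurs together with $E_c$ with probability at most

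$$
2^{-mn}e^{n\mathbb H(\boldsymbol B)-n\sum_i\mathbb H(B_i,D_i)+o(n)}.
$$

At most $2^{mn}e^{n\sum_i\mathbb H(D_i)+o(n)}$ observations have typical soft outputs, and the decoding regions are disjoint. Since $\mathbb H(B_i|D_i)\ge\mathbb H(B_i|Y)$, we obtain

$$
\sum_c\Pr[E_c,\ c\text{ is decoded}]\le e^{n\mathsf R_{\rm BMD}+o(n)}.
$$

The probability of correct decoding is at most $e^{-nR}$ times this sum, plus $o(1)$. ∎

**Remark 1.** The LM rate [16] refers to a decoder that searches only the transmitted words, and our converses do not apply to it. With one level per signal point, exactly one of which is active, the maximum likelihood metric is itself a bit-metric. Such a decoder therefore achieves $\mathbb I(X;Y)$.

## IV. Gaussian Channels

### A. Fading

Consider

$$
Y=HX+Z,\qquad Z\sim\mathcal N(0,I),\qquad \mathbb E|X|^2\le\mathsf P, \tag{6}
$$

where $\mathsf P>0$. The real matrix $H$ is iid over time, is known only at the receiver, and satisfies $\mathbb E\ln(1+\|H\|)<\infty$. The output in (1) is the pair $(H,Y)$. Complex channels are written as real channels of twice the dimension. The capacity is [17]

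$$
\mathsf C=\max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma\le\mathsf P}\tfrac12\mathbb E\ln\det(I+H\Sigma H^T). \tag{7}
$$

We assume the following.

- **(R)** Either $H$ has full column rank with positive probability, or $H^Tv$ has an everywhere positive density for some vector $v$.

This covers all scalar fading that is not identically zero, and iid Rayleigh fading with any numbers of antennas. By strict concavity, the maximizers in (7) agree in $H\Sigma H^T$ almost surely. Under (R) the maximizer $\Sigma$ is therefore unique.

**Theorem 3.**

1. *Under (R), $\mathsf C_{\rm BMD}=\mathsf C$ if and only if $\Sigma H^TH\Sigma$ is almost surely constant.*
2. *For real or complex scalar fading with nonconstant $|H|$, and for every $\mathsf P_0>0$, there is a $\delta>0$ such that $\mathsf C_{\rm BMD}\le\mathsf C-\delta$ for all $\mathsf P\ge\mathsf P_0$.*

*Proof:* See Appendix C. ∎

Without fading, log-likelihood ratios are affine in $x$, and a Gaussian posterior is infinitely divisible. Fading adds a quadratic function of $x$ to the natural parameter. A Gaussian vector together with a nonzero quadratic form of it is never a Bernoulli limit.

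Statement 1) also applies to block-diagonal $H$. Jointly labeling any fixed number of independently faded scalar symbols therefore does not close the gap.

### B. The Number of Bit-Levels for the AWGN Channel

For the real AWGN channel with power $\mathsf P$, let $g_m$ be the infimum of $\frac12\ln(1+\mathsf P)-\mathsf R_{\rm BMD}$ over admissible labelings with $m$ levels.

**Theorem 4.** *For every $\mathsf P>0$ there are constants $c,C>0$ such that, for all sufficiently large $m$,*

$$
e^{-Cm}\le g_m\le e^{-cm/\ln m}. \tag{8}
$$

*Proof:* See Appendix D. ∎

With symbol metrics, the gap can be made exponentially small in the number of signal points [18], so $\log_2\ln(1/\epsilon)+O(1)$ label bits suffice for a gap $\epsilon$. By (8), BMD needs at least a constant times $\ln(1/\epsilon)$ bits, which is exponentially more.

## V. Conclusions

For the channels considered here, a decomposition property of one posterior distribution decides whether dependent bit-levels can remove the loss of BMD. The property holds for the AWGN channel. It fails for scalar fading of nonconstant magnitude and for iid Rayleigh fading.

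Three questions remain open. The constant $\delta$ in Theorem 3 comes from a compactness argument and is not explicit. The exponents in (8) differ by a factor $\ln m$. Channels with zero transition probabilities are not covered by our criterion.

## Appendix A: Bernoulli Limits

We use the three-series theorem and the Lévy–Khintchine representation [19], together with two classical theorems.

- *Khintchine* [19]: A weak limit of shifted sums of independent vectors $\zeta_{ni}$, with $\max_i\Pr[|\zeta_{ni}|>\epsilon]\to0$ for each $\epsilon>0$, is infinitely divisible.
- *Cramér* [20]: If a sum of two independent vectors is Gaussian, then both are Gaussian, possibly degenerate.

**Lemma 2.**

1. *Every weak limit of Bernoulli sums is a Bernoulli limit.*
2. *If $T$ has a law of the form (4), there are Bernoulli sums $S_n\Rightarrow T$ and numbers $\epsilon_n\to0$ such that $\mathbb Ee^{\langle\theta,S_n\rangle}\le(1+\epsilon_n)\mathbb Ee^{\langle\theta,T\rangle}$ for all $\theta$.*

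*In particular, linear images of Bernoulli limits are Bernoulli limits.*

*Proof:* 1) Let $S_n=s_n+\sum_ia_{ni}\xi_{ni}$ converge weakly, with $p_{ni}\le1/2$. Order the terms so that $\sigma_{ni}:=p_{ni}\min\{1,|a_{ni}|^2\}$ is nonincreasing in $i$. On a small ball around zero, and for large $n$,

$$
\tfrac12\le|\mathbb Ee^{\mathrm i\langle\theta,S_n\rangle}|^2\le\exp\Big(-2\sum_ip_{ni}\sin^2\tfrac{\langle\theta,a_{ni}\rangle}2\Big).
$$

The average of $\sin^2(\langle\theta,a\rangle/2)$ over the ball is at least a positive constant times $\min\{1,|a|^2\}$. Hence $\sum_i\sigma_{ni}\le C$ for some constant $C$.

For fixed $i$, the vectors $a_{ni}\xi_{ni}$ are tight up to shifts, because they are independent summands of a tight sequence. They have mass at least $1/2$ at zero, so they are tight. Along a diagonal subsequence, each converges in law to some $a_i\xi_i$. By Fatou's lemma the summability condition in (4) holds, so the series in (4) converges.

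Choose $k_n\to\infty$ so slowly that the sum of the first $k_n$ terms, centered with the constants in (4), converges in law to this series. The remainder of $S_n$ is tight and independent of these terms. Its summands satisfy $\sigma_{ni}\le C/k_n\to0$. By Khintchine's theorem, a subsequential limit of the remainder is infinitely divisible.

2) Fix $R\ge1$. Delete from $T$ all Poisson jumps and all terms $a_i\xi_i$ of size greater than $R$. The deleted part is independent of the rest, and it equals zero with probability tending to one as $R\to\infty$. The deletion thus multiplies the moment generating function by at most $1+o(1)$, uniformly in $\theta$. The remaining vector has finite variance.

Now take its conditional expectation given the Gaussian part, finitely many $\xi_i$, and the Poisson counts in finitely many small cells away from zero. This changes the vector arbitrarily little in $L^2$. By Jensen's inequality, it does not increase the moment generating function.

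Finally, replace each Poisson count with mean $\lambda$ by a binomial count with parameters $(N,\lambda/N)$. Replace each independent standard Gaussian coordinate by a normalized sum of $N$ random signs. Neither step increases the moment generating function, and the laws converge as $N\to\infty$. The result is a Bernoulli sum. ∎

**Lemma 3.** *If $X$ is a nondegenerate Gaussian vector and $q$ is a nonzero quadratic form, then the law of $(X,q(X))$ is not a Bernoulli limit.*

*Proof:* Suppose it has the form (4). By Cramér's theorem, the $X$-component of every summand is Gaussian. The two-point summands therefore vary only in the last coordinate. By uniqueness of the Lévy–Khintchine representation, so do the jumps of $U$.

Thus $(X,q(X))$ is distributed as a Gaussian vector plus an independent variable in the last coordinate. It follows that $q(X)-\ell(X)$ is independent of $X$ for some linear function $\ell$. Being a function of $X$, it is constant. Then $q$ is affine, so $q=0$. ∎

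For a given labeling, let $\mu_y$ be the law of $\boldsymbol B$ given $Y=y$, and let $Q_y$ be the product of its marginals. Let $p(y)$ be the output density. Define

$$
e(\boldsymbol b,y):=\ln\frac{\mu_y(\boldsymbol b)}{Q_y(\boldsymbol b)},\qquad \mathsf L(y):=\mathbb D(\mu_y\|Q_y).
$$

Then $\mathsf L=\mathbb E\mathsf L(Y)$, and $\mathsf L(y)$ is the least divergence from $\mu_y$ to a product distribution. By the inequalities of Markov and Pinsker,

$$
\mu_y\big(|Q_y/\mu_y-1|>\delta\big)\le\frac{\|\mu_y-Q_y\|_1}{\delta}\le\frac{\sqrt{2\mathsf L(y)}}{\delta}. \tag{9}
$$

Since $W>0$, all $\mu_y$ have the same support. On this support, Bayes' rule gives

$$
\ln\frac{W(y'|x(\boldsymbol b))}{W(y|x(\boldsymbol b))}
=\ln\frac{Q_{y'}(\boldsymbol b)}{Q_y(\boldsymbol b)}+\ln\frac{p(y')}{p(y)}+e(\boldsymbol b,y')-e(\boldsymbol b,y). \tag{10}
$$

The first term on the right is a sum of functions of single bits.

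**Lemma 4.** *Consider a sequence of labelings and outputs $y_{n0},\dots,y_{nk}$, with $k$ fixed. Let $\mu_n$ be the posterior at $y_{n0}$. Suppose that $\mathsf L_n(y_{n0})\to0$ and that $e_n(\boldsymbol B,y_{nj})\to0$ in $\mu_n$-probability for $j=1,\dots,k$. Let each entry of a vector $V_n$ be a constant plus a linear combination, with bounded coefficients, of the ratios $\ln[W(y_{nj}|X)/W(y_{n0}|X)]$. Then every weak limit of $V_n$ under $\mu_n$ is a Bernoulli limit.*

*Proof:* By (9) and (10), $V_n$ differs from a sum of functions of single bits by a term that tends to zero in $\mu_n$-probability. Replacing $\mu_n$ by the product of its marginals changes all probabilities by $o(1)$, and turns this sum into a Bernoulli sum. Lemma 2 applies. ∎

## Appendix B: Proofs of Theorems 1 and 2

*Theorem 1, statement 1):* Take labelings with $X_n\Rightarrow P_X$ and $\mathsf L_n\to0$. By (C1), for each $y$ we have $p_n(y)\to p(y)>0$, and the posterior of $X_n$ converges weakly to that of $X$. Since $\int p_n(y)\mathsf L_n(y)\,d\nu\to0$, a subsequence satisfies $\mathsf L_n(y)\to0$ for almost every $y$.

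Let $y_0$ be any such output. By (C1), there are further such outputs $y_1,\dots,y_d$ for which the vectors $\eta(y_j)-\eta(y_0)$ form a basis of $\mathbb R^d$.

By (9), $e_n(\boldsymbol B,y_j)\to0$ in probability under the posterior at $y_j$. The ratio of the posteriors at $y_0$ and $y_j$ is

$$
\frac{W(y_0|X_n)\,p_n(y_j)}{W(y_j|X_n)\,p_n(y_0)},
$$

which is tight under the posterior at $y_0$. Hence $e_n(\boldsymbol B,y_j)\to0$ in probability under that posterior as well.

The $d$ log-likelihood ratios are $\langle\eta(y_j)-\eta(y_0),t(X_n)\rangle$. They determine $t(X_n)$ through a fixed linear map, and Lemma 4 gives the claim.

*Statement 2):* Let $y_0$ be the given output. Shifting $\eta$, we may assume $\eta(y_0)=0$, so that $W(y_0|x)=e^{-A(t(x))}$. Let $T$ have the posterior law of $t(X)$ at $y_0$. Then $\mathbb Ee^{A(T)}=1/p(y_0)$.

Take $S_n$ from statement 2) of Lemma 2. Write it as an affine function $S_n(\boldsymbol b)$ of bits with a product distribution $Q_n$. Integrating the bound of the lemma with respect to $\nu$ gives

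$$
Z_n:=\mathbb E_{Q_n}e^{A(S_n)}\le\frac{1+\epsilon_n}{p(y_0)}. \tag{11}
$$

Let $x_n(\boldsymbol b)$ be a point of $\operatorname{supp}P_X$ whose natural parameter is nearest to $S_n(\boldsymbol b)$. Let $G_n$ be the set of labels for which this distance is at most $\delta_n$. Since $S_n\Rightarrow T$, we can choose $\delta_n\to0$ with $Q_n(G_n)\to1$.

Let $\omega:\mathcal X\to[0,1]$ be continuous with compact support and $\mathbb E\omega(X)>0$. Use the label distribution

$$
P_{\boldsymbol B}(\boldsymbol b)=\frac1{Z_n'}\,Q_n(\boldsymbol b)\,e^{A(S_n(\boldsymbol b))}\,\omega(x_n(\boldsymbol b))\,1\{\boldsymbol b\in G_n\}, \tag{12}
$$

where $Z_n'$ normalizes. By (C2), for large $n$ all parameters that occur in (12) lie in one compact subset of the interior of $\{A<\infty\}$. Hence $Z_n'\to\mathbb E\omega(X)/p(y_0)$, and the inputs converge weakly to $P^\omega\propto\omega P_X$.

Compare the true law of $(\boldsymbol B,Y)$ with the law

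$$
\tilde P(\boldsymbol b,dy)=Z_n^{-1}Q_n(\boldsymbol b)\,e^{\langle\eta(y),S_n(\boldsymbol b)\rangle}\nu(dy).
$$

Under $\tilde P$, the bits are independent given $y$. Write $W_s$ for the density (3) with natural parameter $s$. By the chain rule and $\omega\le1$,

$$
\mathsf L_n\le\mathbb D(P_{\boldsymbol BY}\|\tilde P)\le\ln\frac{Z_n}{Z_n'}+\mathbb E\,\mathbb D\big(W_{t(x_n(\boldsymbol B))}\big\|W_{S_n(\boldsymbol B)}\big).
$$

The last term tends to zero because $A$ is smooth on the compact set. With (11), we obtain $\limsup\mathsf L_n\le-\ln\mathbb E\omega(X)$. Letting $\mathbb E\omega(X)\to1$ along a diagonal sequence shows that $P_X$ is lossless.

Now suppose $P_X$ is admissible. If $f$ is constant on its support, all these labelings are admissible. Otherwise, weighting by $e^{-\lambda f}$ with small $\lambda>0$ strictly lowers the mean cost. Multiplying this weight by a wide enough cutoff gives an $\omega$ with $\mathbb E\omega(X)$ near one and with cost below $\Gamma$ under $P^\omega$. The labelings (12) are then admissible for large $n$.

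Mutual information is weakly lower semicontinuous in the input, since it is the supremum of its continuous values for finitely quantized outputs. Therefore $\mathsf C_{\rm BMD}\ge\mathbb I(X;Y)$.

*Statement 3):* Sufficiency follows from statement 2). Conversely, if $\mathsf R_{\rm BMD}\to\mathsf C$ along admissible labelings, then $\mathbb I(X_n;Y)\to\mathsf C$ and $\mathsf L_n\to0$ by (2). By (C3), some capacity-achieving input is lossless, and statement 1) applies. ∎

*Theorem 2:* Suppose $P_X$ is lossless. By Theorem 1, some posterior of $t(X)$ has the form (4), and it has at most $M$ atoms. A nondegenerate infinitely divisible law has infinite support, so $U$ is constant. A sum of $m$ nondegenerate two-point vectors takes at least $m+1$ values, so at most $M-1$ such summands occur. This is (5).

Suppose (5) holds at $y_0$. Then $m\le M-1$ by the same count. Let $Q$ be the product distribution in which bit $i$ has odds $c_i$. Define the labeling by

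$$
t(x(\boldsymbol b))=t_0+\sum_ia_ib_i,\qquad P_{\boldsymbol B}(\boldsymbol b)\propto\frac{Q(\boldsymbol b)}{W(y_0|x(\boldsymbol b))}.
$$

By (5), the input distribution is $P_X$. The posterior at $y$ is proportional to $Q(\boldsymbol b)\exp\langle\eta(y)-\eta(y_0),\sum_ia_ib_i\rangle$, which is a product distribution. Thus $\mathsf L=0$. Statement 2) trivially implies statement 1).

For the last claim, we may assume at least two inputs and two outputs. Almost every DMC then has positive entries and distinct rows. Condition (C3) holds by continuity of mutual information on the simplex, so $\mathsf C_{\rm BMD}=\mathsf C$ requires a lossless capacity-achieving input.

If this input uses more than two letters, then $m\ge2$ in (5). The parameters $t_0$, $t_0+a_1$, $t_0+a_2$, and $t_0+a_1+a_2$ belong to inputs $x_1,x_2,x_3,x_4$ with $\{x_1,x_4\}\cap\{x_2,x_3\}=\emptyset$. They satisfy

$$
W(\cdot|x_1)W(\cdot|x_4)\propto W(\cdot|x_2)W(\cdot|x_3).
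$$

This is a nontrivial polynomial condition on the channel matrix, and there are finitely many choices of the inputs. It therefore holds only on a null set. Conversely, an input with two letters has a one-level labeling, which has zero loss. ∎

## Appendix C: Proof of Theorem 3

*Statement 1):* With respect to the product of the fading law and $\mathcal N(0,I)$, the transition density is

$$
\exp\big(\langle H^Ty,x\rangle-\tfrac12|Hx|^2\big).
$$

It has the form (3) with $\eta=(H^Ty,H^TH)$ and parameter $(x,-\frac12xx^T)$. After projection, (C1) holds.

By (R), the row spaces of $H$ span the input space. Hence $x$ is a linear function of the projected parameter $t(x)$. So is $q(x)=|Hx|^2-|H'x|^2$, for any $H,H'$ in the support of the fading law.

To verify (C3), let $\Sigma_n=\mathbb E[X_nX_n^T]$. Then

$$
\mathbb I(X_n;H,Y)=\tfrac12\mathbb E\ln\det(I+H\Sigma_nH^T)-\mathbb E\,\mathbb D\big(P_{Y|H}\|\mathcal N(0,I+H\Sigma_nH^T)\big).
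$$

If the left side tends to $\mathsf C$, then $\Sigma_n\to\Sigma$. Along a subsequence, $X_n$ has a weak limit $X$ and the divergence tends to zero for almost every $H$. Thus $HX\sim\mathcal N(0,H\Sigma H^T)$ for almost every $H$. By (R), this determines the characteristic function of $X$ on a dense set, so $X\sim\mathcal N(0,\Sigma)$. This proves (C3), and also that the capacity-achieving input is unique.

Every posterior of this input is a nondegenerate Gaussian on the range of $\Sigma$. If $\Sigma H^TH\Sigma$ is not almost surely constant, some $q$ as above is nonzero on this range. By Lemma 3, no posterior of $t(X)$ is a Bernoulli limit. Theorem 1 gives $\mathsf C_{\rm BMD}<\mathsf C$.

If $\Sigma H^TH\Sigma$ is constant, restrict the input to the range of $\Sigma$. The projection of $H^TY$ onto this range is a sufficient statistic. It has law $\mathcal N(Gx,G)$ for a fixed matrix $G$, which is positive definite on the range by (R). This channel satisfies (C1) and (C2) with $t(x)=x$. Its posteriors are Gaussian and hence infinitely divisible. Statement 2) of Theorem 1 gives $\mathsf C_{\rm BMD}=\mathsf C$.

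*Statement 2):* After removing the phase, the channel is $Y=hX+Z$ in $\mathbb R^d$, with $h=|H|$ and $d\in\{1,2\}$. Suppose there are labelings with power constraints $\mathsf P_n\ge\mathsf P_0$ whose gaps tend to zero.

For gain $h$, let $p_{n,h}$ be the output density and $\mathsf L_{n,h}$ the loss. Let $\gamma_{n,h}$ be the density of $\mathcal N(0,(1+h^2\mathsf P_n/d)I)$. For large $n$, the gap is at least

$$
\mathbb E\big[\mathbb D(p_{n,h}\|\gamma_{n,h})+\mathsf L_{n,h}\big].
$$

Along a subsequence, both terms tend to zero for almost every $h$. Fix two such gains $h_0\neq h_1$ with $h_1>0$. Put $s_n=h_1^2\mathsf P_n/d$. Passing to a further subsequence, assume $s_n/(1+s_n)\to\sigma^2>0$.

Let $Y_0$ be an output at gain $h_1$, and let $V=h_1X-Y_0$, which is standard Gaussian. We will localize the argument at a typical value of $Y_0$.

*The posterior of $V$.* Write $p=p_{n,h_1}$ and $\gamma=\gamma_{n,h_1}$. Completing the square gives

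$$
\mathbb E\big[e^{\langle\theta,V\rangle}\big|Y_0=y\big]=e^{|\theta|^2/2}\,\frac{p(y+\theta)}{p(y)}.
$$

We have $\|p-\gamma\|_1\to0$. By the Cauchy–Schwarz inequality, shifting a set by $\theta$ turns $\gamma$-measure $\epsilon$ into at most $e^{|\theta|^2/2}\sqrt\epsilon$. Hence $p(Y_0+\theta)/\gamma(Y_0+\theta)\to1$ in probability for each fixed $\theta$. It follows that

$$
\ln\mathbb E\big[e^{\langle\theta,V\rangle}\big|Y_0\big]+\frac{\langle\theta,Y_0\rangle}{1+s_n}\to\frac{\sigma^2|\theta|^2}2\quad\text{in probability}. \tag{13}
$$

*Nearby outputs.* For $h\in\{h_0,h_1\}$, put $Y'=(h/h_1)Y_0+\zeta$, where $\zeta$ is standard Gaussian and independent of $(\boldsymbol B,Y_0)$. A true second output at gain $h$ has the same form, with $\zeta\sim\mathcal N(hV/h_1,I)$ given $(\boldsymbol B,Y_0)$.

For the true output, $e_n(\boldsymbol B,(h,Y'))\to0$ in probability by (9). The likelihood ratio between the two constructions is a function of $(V,\zeta)$ whose law does not depend on $n$. The convergence therefore also holds for the independent $\zeta$.

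The log-likelihood ratio of $(h,Y')$ to $(h_1,Y_0)$ equals

$$
\frac h{h_1}\langle\zeta,V\rangle+\frac12\Big(1-\frac{h^2}{h_1^2}\Big)|V|^2-\frac{|\zeta|^2}2. \tag{14}
$$

*Selection.* Draw independent offsets $\zeta_1,\dots,\zeta_d$ for gain $h_1$, and $\zeta_0$ for gain $h_0$. Consider the event that $|Y_0|\le2(1+s_n)$, that $|\zeta_0|\le1$, and that each $\zeta_j$, $j\ge1$, is within $1/4$ of the $j$th unit vector. Its probability is bounded away from zero.

By Markov's inequality and a diagonal argument, we can choose realizations in this event along which three things hold:

- the loss at $(h_1,Y_0)$ tends to zero;
- the terms $e_n$ at the $d+1$ nearby outputs tend to zero in probability under the posterior at $(h_1,Y_0)$;
- the convergence (13) holds for all rational $\theta$.

Along a subsequence, $Y_0/(1+s_n)$ converges. The posterior of $V$ then converges weakly to a nondegenerate Gaussian. By (14), the entries of $(V,|V|^2)$ are constants plus bounded linear combinations of the $d+1$ log-likelihood ratios. Lemma 4 makes their limit a Bernoulli limit, which contradicts Lemma 3. ∎

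## Appendix D: Proof of Theorem 4

In this appendix, $c,C>0$ depend only on $\mathsf P$ and may change from line to line. The standard Gaussian density is $\varphi$.

### A. Lower Bound

Suppose a labeling with $m$ levels has gap at most $\epsilon=e^{-\lambda}$, where $\lambda$ is large. Let $\gamma$ be the density of $\mathcal N(0,1+\mathsf P)$. Then $\mathbb D(p\|\gamma)+\mathsf L\le\epsilon$, and $\|p-\gamma\|_1\le\sqrt{2\epsilon}$.

On each of the intervals $[0,1]$ and $[2,3]$, we thus have $p\ge c$ on a set of length at least $1/2$. We can therefore pick $y_0\in[0,1]$ and $y_1\in[2,3]$ with $p(y_j)\ge c$ and $\mathsf L(y_j)\le C\epsilon$. Write $\mu_j$ and $Q_j$ for the corresponding posteriors and products of marginals.

*The input is close to a Bernoulli sum.* We have $\mu_0(|X-y_0|>\sqrt\lambda)\le Ce^{-\lambda/2}$. Outside this event, $\mu_0/\mu_1\le Ce^{3\sqrt\lambda}$. Apply (9) with $\delta=\epsilon^{1/4}$ at both outputs. It follows that both error terms in (10) are $O(\epsilon^{1/4})$, except on a set of $\mu_0$-probability at most $C\epsilon^{1/5}$.

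The left side of (10) is $(y_1-y_0)x(\boldsymbol b)$ plus a constant. Hence there is an affine function $S(\boldsymbol b)=s+\sum_ia_ib_i$ with

$$
\big|\mathbb E_{Q_0}e^{\mathrm i\tau S}-\mathbb E_{\mu_0}e^{\mathrm i\tau X}\big|\le C(1+|\tau|)\epsilon^{1/5}. \tag{15}
$$

*Its characteristic function is small.* From $\|p-\gamma\|_1\le\sqrt{2\epsilon}$ we get

$$
|\mathbb Ee^{\mathrm i\xi X}|\le e^{-\mathsf P\xi^2/2}+\sqrt{2\epsilon}\,e^{\xi^2/2}.
$$

Writing $\varphi$ as a Fourier integral gives

$$
|\mathbb E_{\mu_0}e^{\mathrm i\tau X}|=\frac{|\mathbb E[\varphi(y_0-X)e^{\mathrm i\tau X}]|}{p(y_0)}\le C\int e^{-(\xi-\tau)^2/2}\,|\mathbb Ee^{\mathrm i\xi X}|\,d\xi .
$$

Let $\tau_0=\sqrt\lambda/6$ and $\tau\in[\tau_0,2\tau_0]$. Use the preceding bound for $|\xi-\tau|\le\tau_0/2$, and the bound one elsewhere. The integral is at most $Ce^{-c\lambda}$. By (15),

$$
|\mathbb E_{Q_0}e^{\mathrm i\tau S}|\le Ce^{-c\lambda},\qquad \tau_0\le\tau\le2\tau_0. \tag{16}
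$$

*Many levels are needed.* Independence of the bits under $Q_0$ gives

$$
|\mathbb E_{Q_0}e^{\mathrm i\tau S}|\ge\prod_{i=1}^m|\cos(a_i\tau/2)|.
$$

The average of $\ln|\cos|$ over $[v,2v]$ is continuous in $v>0$, with limits $0$ and $-\ln2$ at the two ends. It is therefore bounded below. Averaging the logarithm of (16) over $\tau$ yields $c\lambda\le Cm+C$, which is the lower bound in (8).

### B. Upper Bound

We use the following special case of a theorem of Kane [21]. Let $\mu$ be a probability measure on $[-1,1]$. Suppose that $\int_{-1}^1|g'|\le K\max g$ for all polynomials $g$ of degree at most $r$ with $\int g\,d\mu=0$. Then for every integer $m>K$ there are $u_1,\dots,u_m\in[-1,1]$ such that $\frac1m\sum_ig(u_i)=\int g\,d\mu$ for all polynomials $g$ of degree at most $r$.

*Choice of the bit biases.* Let $k$ be large, $N=10k$, and $r=k+1$. With the Legendre polynomial $\ell_N$, define

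$$
w(u)=\frac{1-\ell_N(u)}{1-u^2}\ge0,\qquad J=\int_{-1}^1w,\qquad d\mu=\frac{w\,du}{J}.
$$

Since $|\ell_N|\le1$, $|\ell_N'|\le N^2$, and $\ell_N(\pm1)=1$, we have $w\le\min\{2/(1-u^2),N^2\}$. Together with $\int\ell_N=0$, this gives $2\le J\le C\ln k$.

Let $g$ have degree at most $r$ and mean zero under $\mu$. Put $\tilde g(\theta)=g(\cos\theta)$. Bernstein's inequality in $L^1$ [22] and a bound on the Fourier coefficients give

$$
\int_{-1}^1|g'|\le r\int_0^\pi|\tilde g|,\qquad \max|\tilde g|\le\frac{2r+1}\pi\int_0^\pi|\tilde g|.
$$

The set of $\theta\in[0,\pi]$ with $N\sin\theta<1$ has length at most $\pi/N$. It therefore carries at most half of $\int_0^\pi|\tilde g|$.

Outside this set, $|\ell_N(\cos\theta)|\le\sqrt{2/(\pi N\sin\theta)}<4/5$ by [23, Theorem 7.3.3], so $w(\cos\theta)\sin\theta\ge1/5$. Hence

$$
\int_{-1}^1|g'|\le10rJ\int|g|\,d\mu\le20rJ\max g .
$$

Kane's theorem supplies nodes $u_i$ with $m=\lfloor20rJ\rfloor+1=O(k\ln k)$. Put $\kappa=m/J$, which is of order $k$. Since $w$ is even and $\ell_N$ is orthogonal to polynomials of lower degree,

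$$
\sum_iu_i=0,\qquad\sum_i(1-u_i^2)u_i^j=\kappa\int_{-1}^1u^j\,du,\quad0\le j<k. \tag{17}
$$

*A nearly Gaussian Bernoulli sum.* Let $\beta$ lie in a fixed small neighborhood of $\mathsf P/(1+\mathsf P)$. Set $a=\sqrt{\beta/(2\kappa)}$ and $\rho=1/(2a)$, so that $\rho^2$ is of order $k$.

Write the bits as $b_i=\pm1$. Let $Q$ be the product distribution with means $u_i$, and let $x(\boldsymbol b)=a\sum_ib_i$. The function $F(y)=\ln\mathbb E_Qe^{yx}$ satisfies $F(0)=F'(0)=0$ and

$$
F''(y)=a^2(1-v^2)\sum_i\frac{1-u_i^2}{(1+u_iv)^2},\qquad v=\tanh(ay).
$$

For $|y|\le\rho$ we have $|v|\le1/2$. Expand $(1+uv)^{-2}$ in powers of $uv$ and use $\int_{-1}^1(1+uv)^{-2}du=2/(1-v^2)$. By (17), the first $k$ terms agree with those of the integral. Therefore $|F''-\beta|\le Ck2^{-k}$, and

$$
F(y)=\tfrac12\beta y^2+O(e^{-ck}),\qquad|y|\le\rho. \tag{18}
$$

*The labeling.* Let $G=\{\boldsymbol b:|x(\boldsymbol b)|\le\rho/2\}$, and choose

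$$
P_{\boldsymbol B}(\boldsymbol b)\propto Q(\boldsymbol b)\,e^{x(\boldsymbol b)^2/2}\,1\{\boldsymbol b\in G\}.
$$

Let $Q^y\propto Qe^{yx}$, which is a product distribution. The posterior at $y$ is $Q^y$ conditioned on $G$, and

$$
p(y)\propto e^{-y^2/2+F(y)}Q^y(G).
$$

For $|y|\le\rho/4$, a Chernoff bound with parameter $\pm\rho/4$ and (18) give $1-Q^y(G)\le Ce^{-\rho^2/32}$. For $|y|>\rho$, we have $p(y)\le\varphi(|y|-\rho/2)$.

Let $\gamma_\beta$ be the density of $\mathcal N(0,1/(1-\beta))$. These bounds and the normalization of $p$ imply

$$
p=(1+O(e^{-ck}))\gamma_\beta\ \text{ on }|y|\le\rho/4,\qquad p\le(1+O(e^{-ck}))\gamma_\beta\ \text{ on }|y|\le\rho .
$$

Consequently $\mathbb D(p\|\gamma_\beta)$, $\Pr[|Y|>\rho/4]$, and $\mathbb EX^2-\beta/(1-\beta)$ are all $O(e^{-ck})$.

For $|y|\le\rho/4$ we have $\mathsf L(y)\le-\ln Q^y(G)=O(e^{-ck})$. For all other $y$ we have $\mathsf L(y)\le m\ln2$. Thus $\mathsf L=O(e^{-ck})$, and

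$$
\mathsf R_{\rm BMD}\ge\tfrac12\ln\frac1{1-\beta}-O(e^{-ck}).
$$

Finally, choose $\beta/(1-\beta)=\mathsf P-e^{-ck/2}$. For large $k$, the power constraint is met and the gap is $O(e^{-ck/2})$. The construction uses $O(k\ln k)$ levels, and further levels can be held constant. This proves the upper bound in (8). ∎
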